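# Useful Horn Weakenings Can Need One Clause per Strengthening, Even with New Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest Horn weakening of a propositional theory can be too large to use. Greiner and Schuurmans respond by seeking a size-bounded weakening that covers many of the queries drawn from some distribution, and they suggest adding new vocabulary as a further remedy. This paper determines how much the two remedies together can achieve in the worst case. If a theory Σ has length ‖Σ‖ and $N$ Horn-strengthenings, case analysis gives a weakening with new vocabulary, $O(N\|\Sigma\|)$ clauses and optimal coverage. We prove, with no complexity assumption, that this is optimal up to a factor polylogarithmic in $N\|\Sigma\|$. In particular, we construct a theory of size polynomial in $m$, whose only non-Horn clauses are $m$ binary disjunctions, together with a product distribution over queries. The strongest weakening covers almost all of these queries, but every weakening with at most $2^m$ clauses, in any vocabulary, covers at most a $2^{-m}$ fraction. The same argument determines the monotone circuit complexity of Andreev's polynomial function to within a polynomial factor, in a range where that complexity is exponential.

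## 1 Introduction

Knowledge compilation [SK91] replaces a theory Σ by two Horn theories, a strengthening $S$ and a weakening $W$, with $S\models\Sigma\models W$. The compiled system answers "yes" to a query σ if $W\models\sigma$, and "no" if $S\not\models\sigma$. In either case, σ is *covered*. As the strongest weakening $w_s$ can be exponentially large, the AdComp algorithm of Greiner and Schuurmans [GS92] fixes a size bound $K$ and hill-climbs towards an approximation of that size with high expected coverage. Their guarantee is local, and they propose better transformations, new vocabulary and non-Horn approximations as ways to go further. We ask how large $K$ must be before *any* such improvement can guarantee useful coverage. This raises three issues.

**ISSUE 1: NEW VOCABULARY.** New letters can shrink a weakening exponentially, although they cannot always reduce $w_s$ to polynomial size unless $NP\subseteq P/poly$ [KS92]. A bound on the number of implicates of Σ is therefore not enough. We must treat $W$ as an arbitrary program that runs by forward chaining.

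**ISSUE 2: PARTIAL COVERAGE.** A useful weakening need not be equivalent to $w_s$. We must also exclude small weakenings that answer only a modest share of the queries.

**ISSUE 3: WHICH EXPONENTIAL?** If the non-Horn clauses of Σ have $k_1,\dots,k_m$ positive literals, AdComp searches among $N=k_1\cdots k_m$ Horn-strengthenings, each of which keeps one positive literal from each of these clauses. A system could simply store all $N$. A compiler that always managed with $N^{0.99}$ times the size of Σ would be exponentially better, and a lower bound of $N^{\Omega(1)}$ would not rule it out.

Earlier work does not settle ISSUE 3. Lampis [Lam24] relates the running time of this kind of case analysis to circuit satisfiability, which gives conditional bounds. Bessiere et al. [BKNW09] obtain unconditional superpolynomial bounds by translating unit propagation into monotone circuits, but their translation can square the size. The circuit bounds themselves also lose in the exponent. For Andreev's function [And85] with $M$ minterms, Alon and Boppana [AB87] prove $M^{\Omega(1)}$; their nearly tight bounds concern functions with polynomially many minterms. Choudhury et al. [CLSS26] recently proved a monotone bound of $n^{k-\epsilon}$ for a version of $k$-orthogonal vectors, where exhaustive search has $n^k$ cases. Other recent work [CKR22, She26] maximizes the bound as a function of the number of inputs, which is not our objective.

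We show that handling $M$ suitably chosen cases requires $\Omega(M/\log M)$ clauses. To our knowledge, this is the first exponential monotone lower bound for an explicit function that matches exhaustive search to within a polynomial factor.

Section 2 states the main theorem and constructs the hard theories. Section 3 applies the same analysis to the number of new letters, to guessing, to non-Horn approximations and to circuits. The main proofs are in Appendices A and B.

## 2 The Size of a Useful Weakening

Subsection 2.1 fixes the terms and gives the upper bound. Subsection 2.2 states the matching lower bound. Subsection 2.3 presents the probabilistic theorem behind it, and Subsection 2.4 builds the theories to which that theorem is applied.

### 2.1 Our Approach

**Extended Weakenings.** We write $|T|$ for the number of clauses in a theory $T$, and $\|T\|$ for its *length*, the number of literal occurrences. An *extended weakening* of Σ is a Horn theory $W$, over the letters of Σ and any new letters, such that every model of Σ extends to a model of $W$. Queries use only the letters of Σ, so $W\models\sigma$ implies $\Sigma\models\sigma$. This class includes every Horn weakening obtained after adding definitions to Σ.

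**Coverage.** As in [GS92], the score of an approximation is

$$\mathrm C[\langle S,W\rangle]=\Pr[W\models\sigma]+\Pr[S\not\models\sigma].$$

The compiler may know the query distribution exactly and may take unlimited time.

**Rules.** We write a Horn clause as a rule $v_1\wedge\dots\wedge v_h\to v$, giving negative clauses the head ⊥. The *heads* of a theory are ⊥ and the letters that occur positively in it.

**Case Analysis.** The following construction is standard; see [KS21] for more refined encodings of this type.

**Proposition 1** *If Σ has $L$ letters and $N$ Horn-strengthenings, it has an extended weakening $W$ with $W\models w_s$ and $|W|\le N(|\Sigma|+2L)+L+1$.*

**Proof:** For each Horn-strengthening $S$, introduce a copy $v_S$ of every letter $v$, and a letter $\bot_S$. Let $W$ contain $S$ rewritten in these letters, and the rules $v\to v_S$ and $\bot_S\to v_S$. Finally, add $\bigwedge_S v_S\to v$ for every letter $v$ and for $v=\bot$.

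A model of Σ satisfies some $S$. Copy it into that $S$'s letters, make $\bot_S$ false, and make all other new letters true. This satisfies $W$.

Conversely, any model of $W$ makes at least one $\bot_S$ false. For each such $S$, the copied letters describe a model of Σ, and the true original letters are exactly the intersection of these models. The models of the Horn theory $w_s$ are closed under intersection, so $w_s$ holds. □

### 2.2 The Lower Bound

**Theorem 1** *Let $k_1,\dots,k_m\ge2$ and $J\ge k_1+\dots+k_m$ be integers, with $m\ge1$, and let $N=k_1\cdots k_m$. One can construct, in time polynomial in $J$, a theory Σ and a product distribution over negative clauses such that*

1. *Σ has exactly $m$ non-Horn clauses, with $k_1,\dots,k_m$ positive literals, and $J\le\|\Sigma\|=O(J\log^{33}(NJ))$;*
2. *the strongest weakening entails a random query with probability at least $1-1/(NJ)$; and*
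3. *for every strengthening $S$ and every extended weakening $W$ with $|W|\le NJ$,*
$$\mathrm C[\langle S,W\rangle]\le 1/(NJ).\qquad\square$$

(Appendix B gives the proof.)

On these theories, coverage remains negligible up to $N\|\Sigma\|/\mathrm{polylog}(N\|\Sigma\|)$ clauses, while Proposition 1 covers almost everything with $O(N\|\Sigma\|)$. Taking every $k_i=2$ and $J=2m$ gives the example in the abstract. Taking $m=1$ and $J=k_1$ shows that a single non-Horn clause can force a nearly quadratic blow-up. We have not tried to optimize the exponent 33.

### 2.3 Statistical Foundations

Let $b\ge256$ be an even integer and $U$ a set of letters. Adapting the terminology of [NW94], we call a family $\mathcal V$ of $M\ge 1$ subsets of $U$, its *blocks*, a *$b$-design* if

- **(D1)** $M\le2^b$ and $|U|<2^b$;
- **(D2)** two distinct blocks share at most $b$ letters;
- **(D3)** each letter lies in at most $M/(3b)$ blocks; and
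- **(D4)** each block has at least $b^{11}$ letters.

For $Y\subseteq U$, let $\sigma_Y$ be the query $\bigvee_{e\in Y}\neg e$. A Horn theory entails $\sigma_Y$ exactly when forward chaining from $Y$ derives ⊥. We call the theory *safe* if this happens only for sets $Y$ that meet every block.

A random set *of density* $p$ contains each letter of $U$ independently with probability $p$. Throughout,

$$X\text{ has density }q=b^{-9},\qquad R\text{ has density }p=b^{-4}.$$

Our random query is $\sigma_X$. By (D1) and (D4),

$$\Pr[X\text{ misses some block}]\le2^be^{-b^2}\le2^{-2b}.\tag{1}$$

**Theorem 2** *Let $\mathcal V$ be a $b$-design with $M$ blocks, let $T$ be a Horn theory in any vocabulary with $t$ heads, and let $d$ be an integer with $1\le d\le b/2$.*

1. *If $T$ is safe and $14dt\le M$, then $\Pr[T\models\sigma_X]\le\|T\|\,b^{-d}$.*
2. *Whether or not $T$ is safe, if $V$ is a uniformly random block independent of $R$, then*
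$$\Pr[T\models\sigma_X]-\Pr[T\models\sigma_{R\setminus V}]\le\frac{9dt}{M}+\|T\|\,b^{-d}.\qquad\square$$

(Appendix A gives the proof.)

The proof uses Razborov's method of approximations [Raz85, AB87], with Rossman's probabilistic closure [Ros14]. The method is known to tolerate cyclic definitions [NM95]. Each letter is replaced by a list of small subsets of $U$, whose presence predicts that the letter will be derived. These lists almost never miss a derivation from $X$, and almost never predict a spurious derivation from $R$.

Safety, however, tells us nothing about a typical $R$, which meets every block. It constrains $T$ on the sets $R\setminus V$, which are statistically very far from $R$. Our new step, Lemma 4, transfers the guarantee from $R$ to $R\setminus V$. It shows that a list of sets of size at most $w$, *however long*, incurs an extra error of only $O(w)$, summed over all $M$ blocks. Each head therefore accounts for only $O(d)$ blocks, which is why we lose nothing in the exponent.

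### 2.4 Building a Hard Theory

We now express a design with more than $NJ$ blocks in a theory of length roughly $J$. Given the data of Theorem 1, let $b$ be the least even integer with $b\ge256$ and $2^b\ge2NJb^{11}$. Then $b=\Theta(\log NJ)$. Choose a prime $Q$ with $b^{11}\le Q\le2b^{11}$, and let

$$U=\{e_{x,z}: x,z\in\mathbb F_Q\}.$$

Put $k_0=J$. For $i=0,\dots,m$, reserve $\lfloor\log_2k_i\rfloor$ exponents from $\{1,\dots,b\}$, using disjoint sets for different $i$. This is possible because $\log_2(NJ)\le b$. As $Q^{\lfloor\log_2k_i\rfloor}\ge k_i$, we can list distinct polynomials $\pi_{i,1},\dots,\pi_{i,k_i}$ over $\mathbb F_Q$ that use only the exponents reserved for $i$.

For each $y=(y_1,\dots,y_m)$ with $1\le y_i\le k_i$, each $1\le j\le J$ and each $c\in\mathbb F_Q$, define

$$\pi_{y,j,c}=c+\pi_{0,j}+\sum_{i=1}^m\pi_{i,y_i}.$$

These are $M=NJQ$ distinct polynomials of degree at most $b$. The blocks are their graphs, $\{e_{x,\pi(x)}:x\in\mathbb F_Q\}$.

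This is a $b$-design. We have $M\le2^b$ and $|U|\le4b^{22}<2^b$. Two of the polynomials agree at no more than $b$ points. Given $y$ and $j$, exactly one $c$ puts a given letter on the graph, so each letter lies in $M/Q$ blocks. Each block has $Q$ letters.

The theory Σ consists of the following clauses, for all $1\le i\le m$, $1\le u\le k_i$, $1\le j\le J$ and $x,z,c\in\mathbb F_Q$:

$$\begin{array}{ll}
a_{i,1}\vee\dots\vee a_{i,k_i} & \text{(choose a case)}\\[2pt]
g_{0,x,0} & \text{(start a sum)}\\[2pt]
g_{i-1,x,z}\wedge a_{i,u}\to g_{i,\,x,\,z+\pi_{i,u}(x)} & \text{(add a term)}\\[2pt]
g_{m,x,z}\wedge e_{x,\,z+\pi_{0,j}(x)+c}\to h_{j,c} & \text{(a block is met)}\\[2pt]
\bigwedge_{j,c}h_{j,c}\to\bot & \text{(the case is refuted).}
\end{array}$$

Only the first line is non-Horn, and $J\le\|\Sigma\|=O(JQ^3)$.

**Lemma 1** *For $Y\subseteq U$, we have $\Sigma\models\sigma_Y$ if and only if $Y$ meets every block. In particular, every extended weakening of Σ is safe.*

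**Proof:** Suppose $Y$ meets every block and is true in a model of Σ. Choose $y$ so that every $a_{i,y_i}$ is true. Then $g_{m,x,z}$ is true whenever $z=\sum_{i=1}^m\pi_{i,y_i}(x)$. Since $Y$ meets the graph of each $\pi_{y,j,c}$, every $h_{j,c}$ is true, which violates the last clause.

Conversely, suppose $Y$ misses the graph of $\pi_{y,j,c}$. Make true exactly the letters of $Y$, the letters $a_{i,y_i}$, the $g$-letters that record the corresponding partial sums, and every $h$-letter except $h_{j,c}$. This is a model of Σ that falsifies $\sigma_Y$. □

## 3 Extensions

**Extension 1. How Many New Letters?** Theorem 2 can be tight to within a constant factor. Take every $k_i=2$ and $J=2m$, so that $b=\Theta(m)$ and $M=2^{m+1}mQ$.

**Corollary 1** *Fix $\alpha>1$. Among extended weakenings of this Σ that have length at most $2^{\alpha m}$ and entail $\sigma_X$ with probability at least $1/2$, the least number of new letters is $\Theta(M\log m/m)$ as $m\to\infty$. The constants depend only on α.*

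**Proof:** For the lower bound, let $d=\lceil(\alpha m+2)/\log_2b\rceil$, which is at most $b/2$ for large $m$. Then $\|W\|b^{-d}\le1/4$, so Theorem 2 forces more than $M/(14d)$ heads. All but polynomially many of these are new letters.

For the upper bound, let $d'=\lfloor(\alpha m-\log_2(3M))/\log_2Q\rfloor=\Theta(m/\log m)$. Divide the blocks into $\lceil M/d'\rceil$ groups of at most $d'$, and give each group a new letter. For every way of choosing one letter from each block of a group, add a rule that derives the group's letter from the chosen ones. Add one more rule that derives ⊥ from all the group letters. The total length is at most $3MQ^{d'}\le2^{\alpha m}$.

This theory entails $\sigma_X$ whenever $X$ meets every block, which by (1) is almost always. By Lemma 1, every model of Σ makes some block entirely false. We extend the model by making that block's group letter false and the other group letters true. □

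**Extension 2. Guessing.** [GS92] also considers systems that may answer incorrectly. Suppose a system stores an arbitrary, possibly unsound, Horn theory $T$ with $K\le NJ$ clauses, and answers "yes" exactly when $T\models\sigma$. Let the query be $\sigma_X$ or $\sigma_{R\setminus V}$, each with probability $1/2$. Σ almost always entails the first and never entails the second.

Prune $T$ as in Appendix B, and apply part 2 of Theorem 2 with $d=b/2$, together with (1). The system is correct with probability at most

$$\frac12+\frac12\left(\frac{9b(K+1)}{2M}+2^{1-2b}+2^{-2b}\right)\le\frac12+\frac{3b(K+1)}{M}.$$

This limitation is specific to guessing by Horn entailment, since counting literals would distinguish the two kinds of query.

**Extension 3. Non-Horn Approximations.** Let Γ be any set of clauses, possibly with new letters, such that every model of Σ extends to a model of Γ. If $\|\Gamma\|\le NJ$, then unit resolution refutes $\Gamma\cup X$ with probability at most $1/(NJ)$. This applies in particular to 2-CNF and renamable Horn weakenings.

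To see this, use the usual two-letter encoding (cf. [BKNW09]). Introduce a letter $[\ell]$ for each literal ℓ over Γ's letters, identifying $[e]$ with $e$ for $e\in U$. For each clause and each literal ℓ in it, add the rule $\bigwedge_{\ell'\ne\ell}[\neg\ell']\to[\ell]$, where $\ell'$ ranges over that clause. Also add $[v]\wedge[\neg v]\to\bot$ for each letter $v$ of Γ.

The resulting Horn theory simulates unit resolution, and so is safe. It has at most $3NJ$ heads and length at most $2^{2b+1}$. Part 1 of Theorem 2, with $d=b/2$, bounds the probability by $2^{1-2b}\le1/(NJ)$.

**Extension 4. Monotone Circuits.** Andreev's function $\mathrm{POLY}(Q,s)$ asks whether a subset of $\mathbb F_Q^2$ includes the graph of a polynomial of degree less than $s$. Testing every polynomial takes at most $Q^{s+1}$ gates, and [AB87] gives the lower bound $Q^{\Omega(s)}$.

**Corollary 2** *For all sufficiently large primes $Q$ and all $1\le s\le Q^{1/12}$, every monotone circuit of fan-in two for $\mathrm{POLY}(Q,s)$ has $\Omega(Q^s/s)$ gates.*

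**Proof:** Let $b$ be the largest even integer with $b^{11}\le Q$. For large $Q$, the $Q^s$ graphs form a $b$-design, $b^{12}\ge Q$, and $d=12(s+1)$ is at most $b/2$.

Take a circuit with $\kappa\le Q^s$ gates and interchange AND with OR. The new circuit accepts exactly the sets that meet every graph. Giving each gate a letter yields a safe Horn theory $T$ with at most $\kappa+1$ heads and length at most $4\kappa+1$. By (1), $T$ entails $\sigma_X$ with probability above $1/2$, whereas $\|T\|b^{-d}\le5/Q$. Theorem 2 therefore gives $\kappa+1>Q^s/(168(s+1))$. □

**Future Work.** The polylogarithmic gap between Proposition 1 and Theorem 1 has a large exponent, which a more economical encoding might reduce. Also, our theories with $m$ binary non-Horn clauses have many more than $m$ Horn clauses. We do not know whether a bound of $2^m/\mathrm{poly}(m)$ holds for theories of length $O(m)$, or for a class of theories whose entailment problem is tractable.

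## 4 Conclusion

AdComp [GS92] improves an approximation within a given size bound. We have shown how large that bound must be, in the worst case, before any compiler can succeed: it must be within a polylogarithmic factor of the space needed to store every Horn-strengthening. The result differs from the known blow-up of $w_s$ in three respects: [1] it allows arbitrary new vocabulary, yet needs no complexity assumption; [2] it excludes even a small amount of coverage, under a known product distribution; and [3] it matches case analysis with no loss in the exponent.

## A Proof of Theorem 2

Call $Z\subseteq U$ *small* if $|Z|\le2d$; note that $2d\le b$. A family of small sets *accepts* $Y$ if one of its members is a subset of $Y$. Let $\eta=2^{-2b^2}$. A family $\mathcal A$ of small sets is *closed* if it contains every small $Z$ such that

$$\Pr[\mathcal A\text{ does not accept }Z\cup R]\le\eta.\tag{2}$$

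A closed family contains all small supersets of its members, and an intersection of closed families is closed.

We build a list $\mathcal A_v$ for each letter $v$ of $T$ or $U$, and for $v=\bot$. Initially, $\mathcal A_v$ lists all small sets containing $v$ if $v\in U$, and is empty otherwise. We then apply the following steps, one at a time and in any order, until neither applies.

- **Deduce.** If $T$ has a rule $v_1\wedge\dots\wedge v_h\to v$, and a small set $Z\notin\mathcal A_v$ belongs to every $\mathcal A_{v_i}$, append $Z$ to $\mathcal A_v$.
- **Guess.** If a small set $Z\notin\mathcal A_v$ satisfies (2) for the current $\mathcal A_v$, append $Z$ to $\mathcal A_v$ and mark it as *guessed*.

The process terminates, and every final list is closed. Every initial list is also closed, since $1-p>\eta$. Hence only the lists of the $t$ heads ever change.

### A.1 The Lists Rarely Miss a Derivation

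The next lemma is a form of the quasi-sunflower bound of [Ros14]. We include a proof, which uses the reduction to a spread family found in [ALWZ21].

**Lemma 2** *A closed family has at most $r^j$ minimal members of size $j$, where $r=4b^7$.*

**Proof:** Suppose there are more. Let $\mathcal F_Z$ be the set of minimal members of size $j$ that include $Z$. Choose an inclusion-maximal $Z$ with $|\mathcal F_Z|>r^{j-|Z|}$; one exists because the empty set qualifies. Necessarily $|Z|<j$.

Let $\mathcal G=\{A\setminus Z:A\in\mathcal F_Z\}$. By maximality, any set $I$ is included in at most an $r^{-|I|}$ fraction of the members of $\mathcal G$.

Let ξ count the members of $\mathcal G$ included in a random set of density $p_0=p/(2b^2)$. Note that $p_0r=2b$. For independent uniform $A,A'\in\mathcal G$,

$$\frac{E[\xi^2]}{E[\xi]^2}=E\big[p_0^{-|A\cap A'|}\big]\le E\Big[\sum_{I\subseteq A}(p_0r)^{-|I|}\Big]\le\Big(1+\frac1{2b}\Big)^b<2.$$

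By Cauchy–Schwarz, $\Pr[\xi>0]\ge1/2$. The union of $2b^2$ independent sets of density $p_0$ is a random set of density at most $p$. So $R$ includes a member of $\mathcal G$ with probability at least $1-\eta$. Thus $Z$ satisfies (2) and belongs to the family. But $Z$ is a proper subset of a minimal member, a contradiction. □

Since $qr\le1/b$, for any closed family we obtain

$$\Pr[X\text{ includes a minimal member of size }j]\le b^{-j}.\tag{3}$$

**Lemma 3** $\Pr[\,T\models\sigma_X\text{ and }\mathcal A_\bot\text{ does not accept }X\,]\le\|T\|b^{-d}$.

**Proof:** For each rule $v_1\wedge\dots\wedge v_h\to v$, let $\mathcal B_0$ be the family of all small sets, and let $\mathcal B_i=\mathcal B_{i-1}\cap\mathcal A_{v_i}$. Over all rules and all $1\le i\le h$, there are at most $2\|T\|$ families $\mathcal B_{i-1}$ and $\mathcal A_{v_i}$, and all are closed. By (3), the probability that $X$ includes a minimal member of size greater than $d$ from any of them is at most

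$$2\|T\|\sum_{j>d}b^{-j}\le\|T\|b^{-d}.$$

Assume this does not happen. We show, by induction along forward chaining, that $\mathcal A_v$ accepts $X$ whenever $v$ is derived from $X$. If $v\in X$, this holds because $\{v\}\in\mathcal A_v$.

Otherwise, $v$ is derived by a rule for which every $\mathcal A_{v_i}$ accepts $X$. Certainly $\mathcal B_0$ accepts $X$. If $\mathcal B_{i-1}$ accepts $X$, choose minimal members of $\mathcal B_{i-1}$ and of $\mathcal A_{v_i}$ inside $X$. Each has size at most $d$, so their union is small and belongs to both families. Hence $\mathcal B_i$ accepts $X$. Finally, Deduce ensures that $\mathcal B_h\subseteq\mathcal A_v$. □

### A.2 Removing a Block

Consider any finite list $Z_1,Z_2,\dots$ of subsets of $U$, with repetitions allowed, that ends with the empty set. Let $\phi(Y)$ be the least $i$ with $Z_i\subseteq Y$, and write $F(Y)=Z_{\phi(Y)}$.

**Lemma 4** *If every $Z_i$ has size at most $w$, where $1\le w\le b$, then for every set $G$ of positions,*

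$$\sum_{V\in\mathcal V}\Pr[\phi(R\setminus V)\in G]\le2M\Pr[\phi(R)\in G]+4w+\tfrac12.$$

**Proof:** Call a block $V$ *fragile* if

$$\Pr[\phi(R)\ne\phi(R\setminus V)\mid R\setminus V]>1/2.$$

This event is determined by $R\setminus V$. By definition,

$$\Pr[\phi(R\setminus V)\in G\text{ and }V\text{ is not fragile}]\le2\Pr[\phi(R)\in G].$$

It therefore suffices to show that $\sum_V\Pr[V\text{ is fragile}]\le4w+\frac12$. Define the set of *pivotal* letters by

$$\Pi(Y)=\{e\in U:\phi(Y\cup\{e\})\ne\phi(Y\setminus\{e\})\}.$$

Write $\Pi=\Pi(R)$ and $\theta=1/(4p)=b^4/4$.

*Step 1: A fragile block has many pivotal letters.* We have $\Pi\cap R=F(R)$, and the event $e\in\Pi$ is determined by $R\setminus\{e\}$. Consequently,

$$E|\Pi|=E|F(R)|/p\le4\theta w.\tag{4}$$

For the same reason,

$$E\big[\,|\Pi\cap V|\ \big|\ R\setminus V\big]=\frac1p\,E\big[\,|F(R)\cap V|\ \big|\ R\setminus V\big].$$

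If $\phi(R)\ne\phi(R\setminus V)$, then $F(R)$ meets $V$. So the right side exceeds $1/(2p)=2\theta$ whenever $V$ is fragile. Writing $x_+=\max(x,0)$, we conclude that

$$\theta\Pr[V\text{ is fragile}]\le E\big[(|\Pi\cap V|-\theta)_+\big].\tag{5}$$

*Step 2: There are rarely very many pivotal letters.* We use an encoding in the style of Razborov's proof of the switching lemma [Raz95]. Consider the pairs $(Y,H)$ with $H\subseteq\Pi(Y)\setminus Y$ and $|H|=2b$.

For every nonempty $H'\subseteq H$ we have $\phi(Y\cup H')<\phi(Y)$, so $F(Y\cup H')$ meets $H'$. We can therefore pass from $Y\cup H$ to $Y$ by $2b$ deletions, each of which removes one of the at most $w$ letters in $F$ of the current set. It follows that at most $w^{2b}$ pairs have any given union.

Also, $\Pr[R=Y]\le p^{-2b}\Pr[R=Y\cup H]$. Summing over all pairs gives

$$E\binom{|\Pi\setminus R|}{2b}\le(w/p)^{2b}\le(b^5)^{2b}.$$

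When $|\Pi\setminus R|\ge4b^6$, the binomial coefficient is at least $(2b^5)^{2b}$. As $|\Pi\cap R|\le b$, Markov's inequality yields

$$\Pr[\,|\Pi|\ge5b^6\,]\le2^{-2b}.\tag{6}$$

*Step 3: The blocks cannot share many pivotal letters.* By (D2) and inclusion–exclusion, any $u$ distinct blocks satisfy

$$|\Pi|\ge\sum_{i=1}^u\Big(|\Pi\cap V_i|-\frac{(u-1)b}2\Big).\tag{7}$$

Call $V$ *heavy* if $|\Pi\cap V|>\theta$. If there are at least $\theta/b=b^3/4$ heavy blocks, applying (7) to exactly that many gives

$$|\Pi|\ge\frac{\theta^2}{2b}=\frac{b^7}{32}\ge8b^6.$$

So when $|\Pi|<5b^6$ there are fewer than $\theta/b$ heavy blocks. Applying (7) to all of them then gives

$$\sum_V(|\Pi\cap V|-\theta)_+\le|\Pi|.$$

In every case, this sum is at most $M|U|\le2^{2b}$. By (4) and (6), its expectation is therefore at most $4\theta w+1$. Summing (5) over the blocks, we obtain

$$\sum_V\Pr[V\text{ is fragile}]\le4w+1/\theta\le4w+\tfrac12.\qquad\square$$

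**Lemma 5** *Let $B$ be a fixed small set, and put $Y_V=B\cup(R\setminus V)$. Then*

$$\sum_{V\in\mathcal V}\Pr[\,\mathcal A_\bot\text{ accepts }Y_V\text{ and }T\not\models\sigma_{Y_V}\,]\le9dt.$$

**Proof:** Suppose $\mathcal A_\bot$ accepts a set $Y$ from which ⊥ is not derived. Consider the pairs $(v,Z)$ such that $Z\in\mathcal A_v$, $Z\subseteq Y$ and $v$ is not derived from $Y$. Take the pair that entered the lists earliest.

This $Z$ is not an initial entry, since then $v\in Y$. It was not deduced, since it would then have appeared earlier in the list of every premise of the rule; all those premises, and hence $v$, would be derived. So $Z$ was guessed and $v$ is a head. Moreover, $Z$ is the first entry of $\mathcal A_v$ that is included in $Y$.

Now fix a head $v$. Replace each entry $Z$ of $\mathcal A_v$ by $Z\setminus B$, append the empty set, and let $G$ be the set of positions of guessed entries. The first entry of $\mathcal A_v$ inside $Y_V$ exists and is guessed exactly when $\phi(R\setminus V)\in G$.

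If $\phi(R)$ is the position of a guessed set $Z$, then $Z\cup R\subseteq B\cup R$, so no earlier entry of $\mathcal A_v$ is included in $Z\cup R$. By (2), this has probability at most η. There are at most $(|U|+1)^b\le2^{b^2}$ small sets, so $\Pr[\phi(R)\in G]\le2^{-b^2}$.

Lemma 4, with $w=2d$, now bounds the contribution of $v$ by

$$2^{1+b-b^2}+8d+\tfrac12\le9d.$$

Summing over the $t$ heads proves the lemma. □

### A.3 Completing the Proof

*Part 1.* Suppose $\mathcal A_\bot$ has a member $B$. By (D3), at least $2M/3$ blocks $V$ are disjoint from $B$. For each of these, $Y_V$ is always accepted by $\mathcal A_\bot$ and always misses $V$. As $T$ is safe, $T\not\models\sigma_{Y_V}$. Lemma 5 gives $2M/3\le9dt$, contradicting $14dt\le M$. So $\mathcal A_\bot$ is empty, and Lemma 3 gives the claim.

*Part 2.* Let $\beta=\Pr[\mathcal A_\bot\text{ accepts }X]$. We claim that $\mathcal A_\bot$ accepts $R\setminus V$ with probability at least β. This is clear if $\emptyset\in\mathcal A_\bot$.

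Otherwise, (3) gives $\beta\le\sum_{j\ge1}b^{-j}\le1/2$. Since $p\ge2q$, we can couple $R$ to include two independent copies of $X$. So $R$ is accepted with probability at least $2\beta-\beta^2\ge3\beta/2$. Given an accepted $R$, fix a member of $\mathcal A_\bot$ inside it. By (D3), that member misses the random block $V$ with probability at least $2/3$. This proves the claim.

Lemma 3 gives $\Pr[T\models\sigma_X]\le\beta+\|T\|b^{-d}$. The claim and Lemma 5, with $B=\emptyset$, give $\Pr[T\models\sigma_{R\setminus V}]\ge\beta-9dt/M$. Subtracting completes the proof. □

## B Proof of Theorem 1

Use the theory of Subsection 2.4 and the query $\sigma_X$. Part 1 and the construction time follow from $Q=O(b^{11})$ and $b=O(\log NJ)=O(J)$. Note also that $NJ<2^b$.

The query $\sigma_X$ is a Horn clause, so $w_s$ entails it whenever Σ does. By Lemma 1 and (1), this fails with probability at most $2^{-2b}$, which proves part 2. Since $S\models\Sigma$, the same estimate gives $\Pr[S\not\models\sigma_X]\le2^{-2b}$.

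For part 3, let $W$ be an extended weakening with $K\le NJ$ clauses. Prune it by deleting every rule with a premise that is neither in $U$ nor a head. Such rules never fire in forward chaining from a subset of $U$. The pruned theory $T$ therefore entails the same queries $\sigma_Y$ as $W$, and is safe by Lemma 1. It has $t\le K+1\le2NJ$ heads, and

$$\|T\|\le K(K+|U|+1)\le2^{2b+1}.$$

Take $d=b/2$. Then $14dt\le14bNJ\le NJQ=M$, and $b^{-d}\le2^{-4b}$ because $b\ge256$. Theorem 2 gives $\Pr[W\models\sigma_X]\le2^{1-2b}$. Therefore

$$\mathrm C[\langle S,W\rangle]\le3\cdot2^{-2b}\le2^{-b}\le\frac1{NJ}.\qquad\square$$
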